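# Randomized Generalized Caching: $(1+o(1))\ln k$ for Few Page Types and $(3/2+o(1))\ln k$ for the Fault Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized caching, pages of different sizes and fetching costs are requested online and must be served from a cache of size $k$. The randomized competitive ratio is known to be $\Theta(\log k)$, and we study its leading constant. Say that two pages have the same type if their sizes are equal and their costs lie in the same dyadic interval. For instances with $2^{o(\sqrt{\log k})}$ types we obtain the ratio $(1+o(1))\ln k$, which asymptotically matches the lower bound for ordinary paging. For arbitrary sizes and costs within a constant factor of each other, and in particular for the fault model, we obtain the ratio $(3/2+o(1))\ln k$. Both results come from rounding the posterior distribution of the offline optimum in a way that confines the large losses to lower-order terms. The algorithms are obtained through the minimax theorem, and no bound on their running time is claimed.

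## 1 Introduction

A cache holds a small part of a large collection of pages, and an online algorithm must choose this part without seeing future requests. When all pages are alike, the best randomized competitive ratio is known exactly. When pages differ in size, as files and web objects do, only its order of growth is known.

In the *generalized caching* problem there is a cache of size $k$ and a known finite set of pages. Page $p$ has size $w_p\in[1,k]$ and cost $c_p\ge1$. A requested page that is absent must be fetched at cost $c_p$, and the cached pages may never have total size above $k$. An algorithm is $r$-competitive if, on every fixed request sequence, its expected cost is at most $r$ times the optimum plus a constant independent of the sequence. The *general model* places no restriction on sizes or costs. The *bit model* has $c_p=w_p$, and the *fault model* has $c_p=1$.

### 1.1 Previous Work

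For unit sizes and costs, the deterministic ratio is $k$ [17]. Fiat et al. [11] proved a randomized lower bound of $H_k=\ln k+O(1)$, and this bound is attained [16, 1]. For unit sizes and arbitrary costs, Bansal, Buchbinder and Naor [3] obtained the ratio $O(\log k)$.

For arbitrary sizes there are deterministic $O(k)$-competitive algorithms [7, 18]. Irani [14] gave randomized $O(\log^2k)$-competitive algorithms in the bit and fault models. Bansal, Buchbinder and Naor [4] improved both to $O(\log k)$ and obtained $O(\log^2 k)$ in the general model. Adamaszek, Czumaj, Englert and Räcke [2] then obtained $O(\log k)$ in the general model.

The last two papers are the closest to this one. Both solve a linear program with knapsack cover inequalities [8] online, scale up its solution, and round it. The scaling and rounding losses multiply $\ln k$, so these analyses leave the leading constant undetermined.

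Kesselheim, Molinaro, Patton and Singla [15] recently showed how to derive competitive algorithms from the minimax theorem, by following the running maximum of the posterior of the offline optimum. Their applications include weighted paging. We start from their method.

### 1.2 Results and techniques

The *type* of page $p$ is the pair $(w_p,\lfloor\log c_p\rfloor)$, where $\log$ has base 2. We write $m$ for the number of types.

**Theorem 1.** *For every $\varepsilon>0$ and $\bar c\ge 1$, there are randomized algorithms for generalized caching with the following competitive ratios:*

- *$(1+\varepsilon)\ln k+O_\varepsilon(\log^2(2m))$ in the general model with $m$ types.*
- *$(3/2+\varepsilon)\ln k+O_{\varepsilon,\bar c}(1)$ for arbitrary sizes and costs in $[1,\bar c]$, and in particular in the fault model.*

The first ratio is $(1+o(1))\ln k$ when $m\le2^{o(\sqrt{\log k})}$. This covers, for example, sizes drawn from $\mathrm{polylog}\,k$ size classes together with costs polynomial in $k$. It also covers the bit model with at most $2^{o(\sqrt{\log k})}$ distinct sizes. Its leading constant is optimal by [11]. The second ratio makes no assumption on the sizes.

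**The fractional solution.** We separate two questions about the pages that the optimum has evicted: how many of each kind there are, and which pages they are. The first has a short answer, which we encode as a path in a layered graph. The posterior of this path moves little, so a large rounding loss on it is affordable. Only the second question costs $\ln k$.

**Online rounding.** We choose a path by a greedy matching in each layer, and then fill it with pages at a loss of $1+O(\varepsilon)$. The path describes the optimum only approximately. We make up the shortfall by running the same procedure on a small random sample of the optimum.

Several ingredients have earlier sources. Classes of sizes and costs, truncated sizes, and charging repairs to geometrically decreasing costs are used in [14, 4, 2]. Separating an allocation among classes from the choices within them is in the spirit of [10]. We also use a shifted entropy as in [6], random shifting as in [13], and shortest augmenting paths as in [9, 5].

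## 2 Preliminaries

We assume $k\ge3$, since otherwise a deterministic algorithm suffices. We prove Theorem 1 with $O(\varepsilon)$ in place of $\varepsilon$, and take $1/\varepsilon$ to be a sufficiently large even integer. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$. For a set $A$, we write $w(A)$ and $c(A)$ for its total size and cost.

**Cost Accounting.** We use the covering view of [4]. Consider $T$ requests, and pretend that every page was also requested at time 0. An *item* is a page together with a time at which it is requested. The item has the size and cost of its page, and is *alive* strictly between that request and the next request to the page. No item is alive at time 0 or $T+1$.

*Buying* an item means evicting its page until the next request to it. Let $\Delta$ be the total size of all pages minus $k$. A solution is feasible if the alive bought items have total size at least $\Delta$ at every time $1,\dots,T$. Converting between this problem and caching adds at most the total cost of all pages in either direction. It therefore suffices to be $r$-competitive for buying, with no additive term.

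### 2.1 Reduction to a known distribution

Fix $T$ and a distribution on request sequences. Let $H$ be an optimal set of items for the realized sequence. It suffices to give an online algorithm that knows the distribution and has expected cost at most $r\,\mathbb E\,c(H)$. The minimax theorem then gives an algorithm for all sequences of length $T$. Padding with repeated requests and compactness give a single algorithm for all $T$; see [15].

Let $\mathcal F_t$ be the information in the first $t$ requests. A *hidden* variable may depend on the whole sequence and on auxiliary coins. For a hidden 0/1 process $I$, its *posterior* is $q(t)=\mathbb E[I(t)\mid\mathcal F_t]$. We write $\operatorname{drop}(I)$ for the number of times $I$ goes from 1 to 0. For every adapted process $\theta$ with values in $[0,\Theta]$,

$$\mathbb E\sum_t\theta(t-1)\big(q(t-1)-q(t)\big)=\mathbb E\sum_t\theta(t-1)\big(I(t-1)-I(t)\big)\le\Theta\,\mathbb E\operatorname{drop}(I).\tag{1}$$

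**Removing Likely Items.** As soon as an alive item satisfies $\Pr[p\in H\mid\mathcal F_t]>\varepsilon$, we buy it and treat it as dead. Let $F$ be the set bought in this way. Optional stopping gives $\mathbb E\,c(F)\le\mathbb E\,c(H)/\varepsilon$.

Let $\Delta_t$ be $\Delta$ minus the size of the items of $F$ that are currently evicted, and let $H_t$ be the set of items of $H$ that are still alive. Then $w(H_t)\ge\Delta_t$, and every alive item belongs to $H$ with posterior probability at most $\varepsilon$. At most $k$ alive items lie outside $H$, since their pages are in the optimal cache. Taking conditional expectations shows that at most $2k$ items are alive.

### 2.2 The tracking problem

We use the parameters

$$L=\varepsilon^{-2},\qquad a=L^3/8,\qquad B=L^4,\qquad d=L^6,\qquad M=2\lceil\log(5B)\rceil/\varepsilon .$$

The *margin* of a set $A$ of items is

$$\Gamma(A)=\max\Big\{y\ge0:\ \sum_{p\in A}\min(w_p,y)\ge Ly\Big\}.$$

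The defining inequality is tight at $y=\Gamma(A)$. The margin is monotone in $A$, is at most $w(A)/L$, and is either 0 or at least 1. At most $L$ items of $A$ are larger than $\Gamma(A)$.

Our main tool is the following proposition. In it, $H$ need not be optimal or even feasible.

**Proposition 2.** *Suppose that there are $m$ types and that at most $2k$ items are alive at any time. Let $H$ be any hidden set of items, and let $\lambda\in[\varepsilon/2,1]$. There is an online algorithm whose alive bought items at time $t$ have total size at least $v$ whenever*

$$\Pr[\,w(H_t)-\Gamma(H_t)\ge v\mid\mathcal F_t]\ge\lambda .$$

*Its expected cost is at most $\lambda^{-1}\big((1+O(\varepsilon))\ln k+O_\varepsilon(K)\big)\,\mathbb E\,c(H)$, where $K=\ln^2(2m\ln k)$.*

The proof occupies Sections 3, 4.1 and 4.2.

## 3 Computing a Fractional Solution

### 3.1 Following a posterior

The first lemma replaces a posterior by an estimate that rarely changes.

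**Lemma 3.** *Let $I$ be a hidden 0/1 process with posterior $q$, such that $I(0)$ and $I(T+1)$ equal the same constant. Let $0<\phi<1/2$.*

*(a) There is an adapted process $\hat q$ that changes only at certain update times and has the following properties. At all times, either $\hat q=0$ and $q\le\phi$, or $\hat q\ge\phi/4$ and $(1-\varepsilon)q\le\hat q\le q$. Moreover,*

$$\mathbb E\sum_{\text{updates }t}\big(\hat q(t-1)+q(t)\big)\le O_\varepsilon(\ln(1/\phi))\,\mathbb E\operatorname{drop}(I).$$

*(b) Suppose $I(0)=0$. Turn a switch on when $q\ge2\phi$ and off when $q\le\phi$. The expected sum of $q(t)$ over the times at which the switch flips is at most $3\,\mathbb E\operatorname{drop}(I)$.*

*Proof.* (a) Let $y$ be the value of $q$ at the last update, or at time 0 if there has been none. Put $\hat q=(1-\varepsilon/2)y$ if $y>\phi/2$, and $\hat q=0$ otherwise. Update whenever the required inequalities fail. This forces $|q-y|\ge\varepsilon(y+\phi)/6$.

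Let $\Phi(x)=(x+\phi)\ln(1+x/\phi)-x$, so that $0\le\Phi'\le\ln(1+1/\phi)$ on $[0,1]$. At an update,

$$\Phi(q)-\Phi(y)-\Phi'(y)(q-y)\ \ge\ \big(\sqrt{q+\phi}-\sqrt{y+\phi}\big)^2\ =\ \Omega(\varepsilon^2)(q+y).$$

Sum the left side over all updates, adding one last nonnegative term at time $T+1$. The values of $\Phi$ cancel. What remains is $\sum_t\Phi'(y(t-1))(q(t-1)-q(t))$, to which (1) applies.

(b) Apply (1) with $\theta$ indicating that the switch is on. An on-period that starts at $q_1$ and ends at $q_2\le q_1/2$ contributes $q_1-q_2\ge(q_1+q_2)/3$. $\square$

Let $x_p(t)=\Pr[p\in H_t\mid\mathcal F_t]$, and define

$$X_p(t)=\max\Big\{\frac1k,\ \max_{\tau\le t}x_p(\tau)\Big\},\qquad\delta_p(t)=\ln\frac{X_p(t)}{X_p(t-1)}.$$

Then $\sum_t\delta_p(t)\le\ln k$. The next lemma refines the running-maximum bound of [15]. It lets an item serve several purposes in succession while paying $\ln k$ only once.

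**Lemma 4.** *We have $\mathbb E[X_p(T)-1/k]\le\Pr[p\in H]\ln k$. Further, let $0<\gamma<1$, and let $I(t)\le\mathbf 1[p\in H_t]$ be a hidden 0/1 process with posterior $q$. There is an adapted nondecreasing process $Y\ge0$ with $q\le Y+\gamma X_p$ and*

$$\mathbb E\,Y(T)\le\mathbb E\Big[\sum_tI(t)\delta_p(t)+\ln(1/\gamma)\operatorname{drop}(I)\Big].$$

*Proof.* Each increase of $X_p$ is at most $x_p(t)\delta_p(t)$, whose expectation is $\mathbb E[\mathbf 1[p\in H_t]\,\delta_p(t)]$. This gives the first claim.

For the second, let $W(t)=\max\{\gamma X_p(t),\max_{\tau\le t}q(\tau)\}$ and

$$Y(t)=\sum_{\tau\le t}q(\tau)\ln\frac{W(\tau)}{W(\tau-1)}.$$

An increase of $W$ to the value $q(t)$ is at most the increase of $Y$. Any other increase of $W$ is at most that of $\gamma X_p$. Hence $q\le W\le Y+\gamma X_p$.

In expectation we may replace $q(\tau)$ by $I(\tau)$ in the definition of $Y$. The sum then telescopes over each maximal interval on which $I=1$. Since $\gamma X_p\le W\le X_p$, such an interval contributes at most $\ln(1/\gamma)$ plus its sum of $\delta_p$. $\square$

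### 3.2 Describing the hidden set by a path

**Pools.** The *octave* of item $p$ is $\lfloor\log c_p\rfloor$, and its *pool* is $\lfloor\log w_p\rfloor-\lfloor\log c_p\rfloor$. In pool $g$, the ratio $c_p/w_p$ is within a factor 2 of $2^{-g}$, and the items of octave $j$ have sizes in $[2^{g+j},2^{g+j+1})$.

Fix a pool $g$, and let $A$ be its part of $H_t$. We maintain a hidden threshold $s=s_g$, initially 0. An *event* is an item entering or leaving $A$. We *refresh* the pool as soon as there have been events since the last refresh whose values $\min(w_p,s)$ sum to at least $s$.

A refresh sets $s$ to the largest number in $\{1,2,4,\dots\}$ with $\sum_{p\in A}\min(w_p,s)\ge Bs$, or to 0 if $|A|<B$. Thus, at all times,

$$(B-1)s\le\sum_{p\in A}\min(w_p,s)\le(2B+1)s.\tag{2}$$

The items of $A$ with size at least $s$ are called *singles*. A pool has at most $2B+1$ of them.

**Layers.** The algorithm draws $\omega$ uniformly from $\{M/2,\dots,M-1\}$ and cuts the integers into *layers* $[\omega+iM,\omega+(i+1)M)$. We condition on $\omega$ until the end of Section 4.2. A layer whose lowest integer is $j_0$ is denoted by its weight $C=2^{j_0}$. Layers are ordered by decreasing weight.

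**Bundles.** Suppose $s>0$, and let $C$ be the layer containing $j=\log s-g$. The items of $A$ smaller than $s$ form two groups. The *upper* group has its octaves in layer $C$, and the *lower* group has them in later layers.

For each group, let $b\le2B$ be its total size divided by $s$ at the last refresh, rounded down. Its current size lies between $(b-1)s$ and $(b+2)s$. If $b>a$, we call the group a *bundle* of octave $j$ and *value* $(b-a)s$. The value of a single is its size.

A single or bundle of pool $g$ and octave $j$ has *unit* $2^{g+j}$. In each octave we *keep* the $d$ singles and bundles with the largest units, breaking ties in a fixed order.

**Parts and Credits.** The algorithm will combine pieces of different hidden sets, and these pieces may overlap. To allow for this, define the reserve $\rho_g(C)=5B\,2^gC$. Kept singles and bundles give rise to *parts* as follows.

- A single or an upper bundle is a part in the layer of its octave. Its *credit* is its value.
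- A lower bundle of value $V$ in layer $C$ is a part with credit $V-\rho_g(C)$, provided this is positive.
- If that lower bundle has $s<\rho_g(C)$, it also gives an *echo* in the next layer $C'=C/2^M$. The echo has value $V$ and credit $\min(V,\rho_g(C))-\rho_g(C')$.

Note that $\rho_g(C')\le 2^gC/2\le s/2$. So the credits of a lower bundle and its echo add up to between $V-s$ and $V$. A lower bundle has $2^gC\ge2$, and it follows that all credits are at least 1.

**Names and Roles.** Apply Lemma 3(b) to the indicator that $p$ is a single, with $\phi$ equal to a number $\nu$ fixed below. Item $p$ is *named* while its switch is on. A named single is described by the item itself. Everything else is described by a *role*:

- The $i$th unnamed single of a type, in a fixed order, has role $(\text{type},i)$. The *eligible* items for this role are the alive items of that type.
- A bundle or echo has role $(g,s,b,\text{kind})$, where the kind is upper, lower or echo. The eligible items are the alive items of pool $g$ in the corresponding range of octaves.

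Roles are assigned whether or not the single or bundle is kept. An assigned role is *present*, and the items of its single or bundle *play* it. A role $r$ determines its layer $C_r$ and its credit. Since $s\le2k^2$, there are $N_1=O_\varepsilon(m\ln k)$ roles. Only $h=O(m\ln k)$ layers can contain parts, and we ignore the others.

Put $\phi_1=\varepsilon^2/N_1$ and $\nu=\kappa\phi_1/16$, where $\kappa>0$ depends only on $\varepsilon$ and is chosen in Lemma 9.

**The Path.** The *package* of a layer is the set of descriptions of its parts. It has at most $2dM$ members.

Let $\eta=1/(4hL)$. Let $\Lambda$ be the set of numbers $E+U$, where $E$ is a sum of at most $L$ page sizes and $U$ is 0 or a power of $1+\eta$ in $[1/2,2k^2]$. An *edge* $e$ consists of a layer $C_e$, an *in-label* in $\Lambda$, and a package. Its *out-label* is the largest element of $\Lambda$ that does not exceed the in-label plus the credit of the package.

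Starting from label 0, the packages at time $t$ define the *hidden path*, which has one edge in each layer. We write $\operatorname{drop}(e)$, $\operatorname{drop}(r)$ and $\operatorname{drop}(r,p)$ for the drops of the indicators that $e$ is on this path, that $r$ is present, and that $p$ plays $r$.

**Lemma 5.** *(a) The last label of the hidden path is at least $w(H_t)-\Gamma(H_t)$.*

*(b) $\mathbb E\big[\sum_eC_e\operatorname{drop}(e)+\sum_rC_r\operatorname{drop}(r)+\sum_{r,p}c_p\operatorname{drop}(r,p)\big]\le O_\varepsilon(1)\,\mathbb E\,c(H)$.*

*(c) There is a number $N\ge\max(N_1,|\Lambda|)$ with $\ln N=O_\varepsilon(\ln(2m\ln k))$ such that at most $N$ edges have positive posterior at any time.*

*Proof.* (a) Write $\Gamma=\Gamma(H_t)$. There are three losses.

First, by (2) every $s_g$ is at most $\Gamma$, and $(B-1)\sum_gs_g\le L\Gamma$. Passing from sizes to values and credits loses at most $(2a+5)s_g$ in pool $g$. This totals at most $\Gamma/2$.

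Second, suppose something is discarded in octave $j$, and let $\sigma_j$ be the smallest kept unit there. Each pool contributes $O(B)$ times its unit to this octave, so the discarded value is $O(B\sigma_j)$. Each of the $d$ kept singles and bundles has $\sum\min(w_p,\sigma_j)\ge\sigma_j$. Hence $\sigma_j\le\Gamma$ and $d\sum_j\sigma_j\le L\Gamma$. The discarded value therefore totals $O(\Gamma/L)\le\Gamma/4$.

Third, consider the rounding of labels. The items larger than $\Gamma$ are singles, and there are at most $L$ of them. Let $E_i$ be their credit in the first $i$ layers, and let $U_i\le L\Gamma$ be the remaining credit in those layers. Since $U_i$ is nondecreasing, induction shows that the $i$th out-label is at least $E_i+(1+\eta)^{-i}U_i$. The loss is at most $h\eta L\Gamma=\Gamma/4$.

(b) A *change* is the appearance or disappearance of a single or bundle, or the naming or unnaming of a single. We regard each refresh as recreating the bundles of its pool. Give a change in octave $j$ the weight $2^j$.

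Such a change affects edges only in the layer of $j$ and in later layers, whose weights sum to $O(2^j)$. It affects $O(B)$ roles, and items of total cost $O(B2^j)$. Any other drop is caused by an item leaving $H_t$. It therefore suffices to bound the total weight of the changes.

Singles entering or leaving $H_t$ have total weight at most $2c(H)$. Apart from these, a refresh from $s$ to $s'$ causes $O(B)$ changes, each of weight at most $2^{-g}\max(s,s')$. Every period with threshold $s>0$ ends in a refresh, since $H_{T+1}$ is empty. The events of that period have total cost at least $2^{-g-1}s$. So refreshes cause total weight $O(B)\,c(H)$.

Finally, by Lemma 3(b), the expected number of times that $p$ is named or unnamed while it is a single is at most three times the expected number of times it stops being a single.

(c) There are at most $m(2B+1)$ singles, and a named item is a single with posterior probability above $\nu$. So at most $m(2B+1)/\nu$ items are named. Also $|\Lambda|\le(m+1)^L\cdot O(hL\ln k)$. An edge is specified by a layer, a label, and at most $2dM$ roles or named items. $\square$

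A package is *realized* by disjoint sets of alive items, one for each part. A named single uses its item, and an unnamed single uses any eligible item. A bundle or echo uses eligible items whose total size is at least its value.

**Lemma 6.** *Choose one edge of positive posterior in each layer, and realize each package. The union of the items used has size at least the total credit.*

*Proof.* Fix a pool $g$. We claim that an edge in layer $C$ gives this pool a credit of at most $\rho_g(2^MC)-\rho_g(C)$.

If the edge contains an echo of $g$, it contains no other part of $g$, and the claim holds by definition. Otherwise it has at most $2B+2$ single parts of $g$, each of credit below $2^{g+M}C$. Its bundles of $g$ have total value at most $B2^{g+M}C$. The claim follows because $5B\le2^M$. By telescoping, all layers after $C$ together give the pool a credit of at most $\rho_g(C)$.

Singles and upper bundles use items whose octaves lie in their own layer, so they do not overlap each other. If the pool has no other parts, we are done. Otherwise, take its first lower bundle or echo, and let $C$ be the layer of that part. Its items are disjoint from those of the other parts in layers up to $C$. Their total size is at least the credit of the part plus $\rho_g(C)$, which covers all later layers. $\square$

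## 4 Rounding the Fractional Solution Online

### 4.1 Choosing a path

Suppose each edge $e$ has $n_e(t)$ copies at time $t$. A *chain* consists of one copy in each layer, such that each in-label is at most the preceding out-label, starting from 0. Unlike a path, a chain may give up part of its label.

**Lemma 7.** *Suppose that there are $P$ disjoint chains at all times, and that at time 0 all copies have labels 0. One can maintain online $P$ disjoint chains with the following properties.*

*(i) Their smallest last label is as large as possible among all families of $P$ disjoint chains.*

*(ii) Charge $C$ to a chain whenever it changes, where $C$ is the first layer in which it does. The total charge is $O(\log|\Lambda|)\sum_{t,e}C_e\,|n_e(t)-n_e(t-1)|$.*

*Proof.* Each layer receives $P$ labeled *tokens*. The first layer receives tokens with label 0. Each later layer receives the copies selected in the preceding layer, with their out-labels. A copy may be matched to a token whose label is at least its in-label. The matchable sets of copies form a matroid. We select its greedy basis in order of decreasing out-label, with fixed tie-breaking. Perfect matchings between tokens and selected copies then define the chains.

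*Optimality.* Compare with any $P$ disjoint chains. Suppose the tokens of a layer, in sorted order, dominate the labels with which these chains enter it. Then the copies of these chains in the layer are matchable, and so form a basis. A greedy basis dominates every basis in sorted order [12], so the same holds for the next layer. This proves (i), and shows that $P$ copies are always selected.

*Changes in the selection.* In each time step, add copies one at a time, and then delete copies one at a time. Adding an element to a matroid never makes the greedy algorithm accept an element that it previously rejected. So adding or deleting a copy changes the selection in its layer by at most one exchange.

Deleting a token amounts to adding a top-priority element adjacent only to that token. It therefore removes one selected copy and adds none. Consequently, exchanging one token also changes the selection by at most one exchange. Thus a single operation exchanges at most one token and one selected copy in its own layer and in each later layer.

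*Changes in the matching.* After such an exchange, delete the at most two broken pairs and restore the matching along shortest augmenting paths. To a pair with in-label $\alpha$ and token label $\beta$, associate the set $J=\Lambda\cap[\alpha,\beta]$. Let the potential of the layer be the sum of $\log|J|$ over its pairs. It starts at 0, is nonnegative, and does not increase when pairs are deleted.

Write a shortest augmenting path as $\alpha_0,\beta_1,\alpha_1,\dots,\beta_u,\alpha_u,\beta_{u+1}$. The old pairs are $(\alpha_i,\beta_i)$, with sets $J_i$. The new pairs are $(\alpha_i,\beta_{i+1})$, with sets $J'_i$. Since the path has no shortcut,

$$\alpha_i\le\beta_{i+1}<\alpha_{i-1}\le\beta_i\qquad(1\le i\le u).$$

So $J_i$ contains the disjoint sets $J'_{i-1}$ and $J'_i$, which gives $|J_i|\ge2\sqrt{|J'_{i-1}||J'_i|}$. Summing logarithms, the potential increases by at most $\log|\Lambda|-u$. Each augmentation therefore creates $O(\log|\Lambda|)$ new pairs, amortized.

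A chain that first changes in some layer uses a new pair there. Since the layer weights decrease geometrically, (ii) follows. $\square$

**The Copies.** Let $q_e$ be the posterior probability that $e$ is on the hidden path, and let $\pi_r$ be the posterior probability that $r$ is present. Apply Lemma 3(a) to get $\hat q_e$ with $\phi=\phi_2:=\varepsilon^2/N$, and $\hat\pi_r$ with $\phi=\phi_1$. Call $e$ *usable* if $\hat q_e>0$ and $\hat\pi_r>0$ for every role $r$ in its package. Put

$$R=\frac1{(1-6\varepsilon)\lambda},\qquad P=\Big\lceil\frac4{\varepsilon\phi_2}\Big\rceil .$$

Give a usable edge $n_e=\lfloor PR\hat q_e\rfloor$ copies, and give other edges none. A usable edge then satisfies $(1-\varepsilon)^2PRq_e\le n_e\le PRq_e$.

The algorithm runs Lemma 7 and follows one of the $P$ chains, chosen uniformly at the start. A *stay* is a maximal interval during which it uses the same edge in some layer and none of the roles of that edge is updated. The weight of a stay is that of its layer. Stays beginning at time 0 have empty packages, and we ignore them.

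**Lemma 8.** *(a) The chains required by Lemma 7 exist. If the last label of the hidden path is at least $v$ with posterior probability at least $\lambda$, then the last label of the algorithm is at least $v$.*

*(b) Given the requests, the algorithm uses role $r$ at time $t$ with probability at most $R\pi_r(t)$.*

*(c) The expected total weight of the stays is $R\cdot O_\varepsilon(K)\,\mathbb E\,c(H)$.*

*Proof.* (a) The hidden path has an unusable edge with posterior probability at most $N\phi_2+N_1\phi_1=2\varepsilon^2\le4\varepsilon\lambda$. Take any event of posterior probability at least $\lambda$. Condition on this event and on the path being usable, and multiply the resulting distribution on paths by $P$.

This gives a flow of value $P$ that loads edge $e$ by at most $Pq_e/((1-4\varepsilon)\lambda)\le n_e$. By integrality of flows, there are $P$ disjoint chains whose last labels occur in the event. Apply this to the sure event and to the event in the statement.

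(b) Edge $e$ is used with probability at most $Rq_e$, and $\sum_{e\ni r}q_e\le\pi_r$.

(c) An update of $e$ changes $n_e$ by at most $PR(\hat q_e(t-1)+q_e(t))$. An update of $r$ changes the numbers of copies of the other edges containing it by at most $PR\pi_r(t)$ in total. It also starts a stay with probability at most $R\pi_r(t)$. By Lemmas 3(a) and 5(b), these quantities, weighted by layer and with copies divided by $P$, have expected sum $R\cdot O_\varepsilon(\ln N)\,\mathbb E\,c(H)$. Lemma 7 multiplies this by $O(\ln N)$. $\square$

### 4.2 Choosing the items

Let $q_{r,p}$ be the posterior probability that $p$ plays $r$. Apply Lemma 4 with $\gamma=\varepsilon\phi_2/8$ to obtain $Y_{r,p}$. Then

$$y_{r,p}:=Y_{r,p}+\gamma(X_p-1/k)$$

is nondecreasing and is at least $q_{r,p}-\gamma/k$.

While $\hat\pi_r>0$, we maintain a vector $z_r$ on the eligible items with

$$0\le z_{r,p}\le\min\Big\{\kappa_r,\ \frac{y_{r,p}}{(1-\varepsilon)\hat\pi_r}\Big\}.\tag{3}$$

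For a single role we take $\kappa_r=\kappa$ and require $\sum_pz_{r,p}=1$. For a bundle or echo we take $\kappa_r=1$ and require $\sum_pw_pz_{r,p}=(b-2)s$. The vector is chosen afresh when $r$ is updated. Between updates, we only raise entries to replace those of items that die.

The upper bounds in (3) do not decrease between updates, so it suffices to check that they always leave enough room. Recall that at most $2k$ items are alive, and note that $2\gamma\le\varepsilon\pi_r$.

- A single role is played only by unnamed items, so $q_{r,p}\le2\nu\le\kappa(1-\varepsilon)\hat\pi_r$. The bounds therefore sum to at least $(\pi_r-2\gamma)/((1-\varepsilon)\pi_r)\ge1$.
- For a bundle or echo, the bounds are at least $(q_{r,p}-\gamma/k)/\pi_r$. Weighted by size, they sum to at least $(b-1)s-2\gamma s/\pi_r\ge(b-2)s$.

**Lemma 9.** *Fix the requests and a stay in layer $C$. Let $S$ be the sum of $c_pz_{r,p}(t-1)$ over the roles $r$ of the package and the items $p$ that die at a time $t$ of the stay other than its first. The package can be kept realized online throughout the stay, at expected cost $(1+\varepsilon)S+O_\varepsilon(C)$.*

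*Proof.* A *sample* consists of the named items and an independent choice for each role. A single role draws one item from $z_r$. A bundle or echo draws independent uniform numbers $\xi_p\in[0,1]$ and takes the items with $\xi_p\le z_{r,p}$. The expected cost of a sample is at most $DC$, where $D=O(dMB4^M)$.

We maintain a *main sample* throughout the stay. Bundles keep their numbers $\xi_p$. When the item of a single role dies, we redraw it in proportion to the increase of $z_r$. The marginals thus remain $z_r$. Every item of the main sample either dies during the stay or is present at its end. So the main sample has expected cost at most $S+DC$.

Let the death of $p$ cause *damage* $z_{r,p}$ to a single role, and damage $w_pz_{r,p}/s$ to a bundle or echo. Each unit of damage contributes at least $C/2$ to $S$. Divide the stay greedily into epochs, each with total damage less than $1/2$ after its first time step. There are at most $1+4S/C$ epochs.

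Within an epoch, the main sample can fail to realize the package in two ways.

- Two single parts may use the same item. The probabilities with which a single role ever uses the various items during the epoch sum to at most $3/2$, and each is at most $\kappa$. So a collision has probability $O(d^2M^2\kappa)$. Other parts of the package have disjoint eligible sets.
- A bundle or echo may fall below its value $(b-a)s$. Its items that are present at the start of the epoch and survive it have expected size between $(b-3)s$ and $2Bs$. By the Chernoff bound, this failure has probability at most $\exp(-(a-3)^2/(4B))=\exp(-\Omega(\varepsilon^{-4}))$.

Since $D=\exp(O(\varepsilon^{-1}\ln(1/\varepsilon)))$, we can choose $\kappa$ so that the total failure probability in an epoch is at most $\varepsilon/(12D)$.

After a failure, we use a *backup* until the epoch ends. This is a fresh sample from the current vectors, which is not maintained and is redrawn whenever it fails to realize the package. A backup loses the item of a single role before the epoch ends with probability less than $1/2$. It fails in the other ways with probability at most $\varepsilon/(12D)$. So at most three backups are drawn in expectation. Over all epochs, the backups cost at most

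$$(1+4S/C)\cdot\frac{\varepsilon}{12D}\cdot3DC\le\varepsilon S+C.\qquad\square$$

*Proof.* (Proposition 2) The algorithm keeps the packages of its chain realized, and buys every item it uses. The total credit of a chain is at least its last label. So the size guarantee follows from Lemmas 5(a), 6 and 8(a).

By Lemma 8(c), the terms $O_\varepsilon(C)$ in Lemma 9 sum to $R\cdot O_\varepsilon(K)\,\mathbb E\,c(H)$.

It remains to sum $S$ over all stays. Each item dies once. Just before its death, role $r$ is in use with probability at most $R\hat\pi_r/(1-\varepsilon)$, and at most $2N$ roles have $\hat\pi_r>0$. By (3), the expected sum is at most

$$\frac R{(1-\varepsilon)^2}\,\mathbb E\sum_pc_p\Big(\sum_rY_{r,p}(T)+2N\gamma\,\big(X_p(T)-1/k\big)\Big).$$

Let $\mu_p(t)$ be the number of roles that $p$ plays at time $t$. By Lemmas 4 and 5(b), the expected cost of the algorithm is at most

$$(1+O(\varepsilon))R\Big(\mathbb E\sum_{p,t}c_p\,\mu_p(t)\,\delta_p(t)+\big(\varepsilon\ln k+O_\varepsilon(K)\big)\,\mathbb E\,c(H)\Big).\tag{4}$$

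We now average over $\omega$, on which neither $\delta_p$ nor the thresholds $s_g$ depend. An item of $H_t$ plays at most one role, unless it also plays an echo. That requires $\log s_g-g$ to be among the lowest $\lceil\log(5B)\rceil$ integers of its layer, which has probability at most $\varepsilon$. So the average of $\mu_p(t)$ is at most $(1+\varepsilon)\mathbf 1[p\in H_t]$. Since $\sum_t\delta_p(t)\le\ln k$, the proposition follows. $\square$

### 4.3 The General Model with Few Types

From now on, $H$ is again the optimal solution of Section 2.1. We first buy enough extra items to cover the margin.

**Lemma 17 of [4] and the rounding of [2] are not needed here**; the extra items come from Proposition 2 itself.

**Lemma 10.** *Let $K_0$ be the value of $K$ after all sizes are rounded down to powers of two. There is an online algorithm of expected cost $\big(O(\varepsilon)\ln k+O_\varepsilon(K_0)\big)\mathbb E\,c(H)$ whose set $Z_t$ of alive bought items satisfies, for every outcome of its random choices,*

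$$\Pr\big[\,\Gamma(H_t)+w(H_t\cap Z_t)\le w(Z_t)/2\ \big|\ \mathcal F_t\big]\ge1-5\varepsilon.\tag{5}$$

*Proof.* Form a hidden set $H^\circ$ by retaining each item of $H$ independently with probability $40/L=40\varepsilon^2$. Apply Proposition 2 to $H^\circ$, with the rounded sizes and $\lambda=\varepsilon/2$. The cost is as claimed.

Let $y$ be the largest number with $\Pr[\Gamma(H_t)\ge y\mid\mathcal F_t]\ge\varepsilon$. We claim that $w(Z_t)\ge4y$, and may assume $y>0$.

Given a set $H_t$ with $\Gamma(H_t)\ge y$, the sum of $\min(w_p/y,1)$ over $H^\circ_t$ has mean at least 40 and variance at most its mean. So it is at least 20 with probability at least $1/2$. In that case $H_t^\circ$ has rounded size at least $10y$, and at least $4y$ remains after subtracting its margin. This event has posterior probability at least $\varepsilon/2$, so Proposition 2 gives the claim.

Hence $\Gamma(H_t)>w(Z_t)/4$ has posterior probability at most $\varepsilon$. Every alive item lies in $H$ with posterior probability at most $\varepsilon$. By Markov's inequality, $w(H_t\cap Z_t)>w(Z_t)/4$ has posterior probability at most $4\varepsilon$. $\square$

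Run this algorithm and condition on its random choices, which are independent of the requests and of $H$. Treat each item as dead from the moment it is bought by this algorithm. The alive part of $H$ is then $H'_t=H_t\setminus Z_t$. On the event in (5),

$$w(H'_t)-\Gamma(H'_t)\ \ge\ w(H_t)-w(H_t\cap Z_t)-\Gamma(H_t)\ \ge\ \Delta_t-w(Z_t).\tag{6}$$

Apply Proposition 2 to the remaining items, with $\lambda=1-5\varepsilon$. It supplies size at least $\Delta_t-w(Z_t)$ outside $Z_t$ and $F$, so the union of the three purchases is feasible. Its expected cost is

$$\big((1+O(\varepsilon))\ln k+O_\varepsilon(K)\big)\,\mathbb E\,c(H).$$

Finally, $O_\varepsilon(K)\le\varepsilon\ln k+O_\varepsilon(\log^2(2m))$. By Section 2.1, we obtain the first part of Theorem 1.

**Theorem 11.** *Generalized caching with $m$ types has a randomized algorithm with competitive ratio $(1+\varepsilon)\ln k+O_\varepsilon(\log^2(2m))$.*

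### 4.4 The Fault Model and Bounded Costs

Now let the sizes be arbitrary and the costs lie in $[1,\bar c]$, where we may assume $\bar c\le1/\varepsilon$. Lemma 10 still applies, with $K_0=O_\varepsilon((1+\ln\ln k)^2)$. We modify the second application of Proposition 2, the one to $H'_t$.

All item octaves lie in $[0,M/2)$ and hence in one layer. This is the last layer, it has weight at most 1, and it contains all singles. Earlier layers contain only bundles and echoes, so we take $E=0$ in the definition of $\Lambda$.

We redefine the type of $p$ as $(\lfloor dM\log w_p\rfloor,\lfloor\log c_p\rfloor)$. There are $O_\varepsilon(\ln k)$ such types. Each lies within one pool and one octave, and its sizes differ by a factor of at most $1+1/(dM)$. It remains to compensate for not knowing the exact sizes of unnamed singles.

**The Last Edge.** Let $p_1,p_2,\dots$ be the kept unnamed singles in order of nonincreasing size. There are at most $dM$ of them. Each now has as its credit the lower end of the size range of its type. Let $\chi\in\{1,2\}$ be a hidden fair coin, tossed once and independently of everything else. We make three changes.

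1. If $p_\chi$ exists, add one more single part of its type, with the same credit. It has the role $(\text{type},0)$, which $p_\chi$ plays in addition to its own.
2. If $\chi=2$ and $p_1$ exists, replace the part of $p_1$ by a *threshold part* of the same type. This part has no fixed credit, and the ordinary role of $p_1$ is not present.
3. Record in the edge the least $G\in\{0,1,2,4,\dots\}$ with $G\ge\Gamma(H_t)+w(H_t\cap Z_t)$. The out-label of the edge is $-G$.

The added part pays for the rounding of $p_\chi,p_{\chi+1},\dots$. Indeed, their total size $V$ is at most $dM\,w_{p_\chi}$, so

$$\frac{V+w_{p_\chi}}{1+1/(dM)}\ge V.$$

For a last edge $e$, let $v_e$ be its in-label plus its fixed credit. The proof of Lemma 5(a) and the first inequality of (6) show that the hidden last edge satisfies

$$v_e\ge\Delta_t-G\qquad\text{or}\qquad v_e+w_{p_1}\ge\Delta_t-G,\tag{7}$$

according to whether it has no threshold part or has one.

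**The Threshold Role.** The threshold part of $e$ has a role $r$ of its own, which is present exactly when $e$ is the hidden last edge. It is then played by $p_1$. We take $\hat\pi_r=\hat q_e$ and $\kappa_r=1$. Its eligible items are the alive items of its type that are not named in $e$ and have size at least $\Delta_t-G-v_e$.

By (7), $p_1$ is eligible. So the check following (3) again gives a vector $z_r$ of total mass 1. We choose this vector afresh, and begin a new stay, also whenever $\Delta_t$ changes.

**Feasibility.** In Lemma 6, let the credit of a threshold part be the size of the item realizing it. The proof of that lemma already allows $2B+2$ single parts in a pool. By (7) and the eligibility rule, a chain whose last label is $-G$ supplies size at least $\Delta_t-G$.

On the event in (5) we have $G\le w(Z_t)$. Lemma 8(a), with $\lambda=1-5\varepsilon$, therefore shows that the last label of the algorithm is at least $-w(Z_t)$. The combined solution is feasible.

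**Cost.** We check the places where the modifications enter the analysis.

- The value $G$ changes only when an item enters $H_t$, enters $H_t\cap Z_t$, or leaves $H_t$. This happens at most $3|H|$ times. Otherwise the last edge and the items $p_1,p_2$ change only at the changes counted in Lemma 5(b). Each such occasion adds $O_\varepsilon(1)$ to the sums there, so Lemma 5(b) still holds.
- There are $O(\ln k)$ values of $G$, so Lemma 5(c) holds with $\ln N=O_\varepsilon(1+\ln\ln k)$. At most $N$ threshold roles have $\hat\pi_r>0$ at any time.
- Lemma 7 uses only the order of the last out-labels, so they need not belong to $\Lambda$.
- In Lemma 9, at most one single role lacks the bound $\kappa$, and that role never uses an item named in the package. The collision estimate is unaffected.
- The demand $\Delta_t$ changes at most $2|F|$ times. The additional stays therefore cost $O_\varepsilon(1)\,\mathbb E\,c(H)$ in expectation.

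Thus (4) remains valid. The identities of $p_1$ and $p_2$, and the numbers $\delta_p(t)$, do not depend on $\chi$. Each of $p_1$ and $p_2$ plays a second role with probability $1/2$. So, averaging over $\chi$ and $\omega$, we get $\mu_p(t)\le3/2$ for a single and $\mu_p(t)\le1+\varepsilon$ for every other item of $H'_t$.

The total expected cost is therefore

$$\Big(\big(\tfrac32+O(\varepsilon)\big)\ln k+O_\varepsilon\big((1+\ln\ln k)^2\big)\Big)\,\mathbb E\,c(H).$$

This gives the second part of Theorem 1.

**Theorem 12.** *Generalized caching with arbitrary sizes and costs in $[1,\bar c]$ has a randomized algorithm with competitive ratio $(3/2+\varepsilon)\ln k+O_{\varepsilon,\bar c}(1)$. In particular, the fault model admits the ratio $(3/2+o(1))\ln k$.*

## 5 Concluding Remarks

We have determined the leading constant for instances with $2^{o(\sqrt{\log k})}$ types, and bounded it by $3/2$ for arbitrary sizes with bounded costs. We do not claim that $3/2$ is optimal.

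Our results do not improve on [2] for instances that have both many sizes and widely varying costs, which include the bit model with unrestricted sizes. The threshold part of Section 4.4 works because no layer follows it. In an earlier layer, the choices in later layers would have to depend on the exact size of the item that realizes it. It would also be interesting to attain the bounds of Theorem 1 by efficient algorithms.
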